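# On the Loss of Householder Linear Combination Procedures for Two Normal Populations

Claude

*Autonomous unpublished manuscript*

## Introduction:

Decell and Smiley [1] proposed an iteration for selecting $k$ linear features from $n$ measurements. A continuous criterion $\Psi$ is given on the $k$-dimensional subspaces of $\mathbb R^n$. One starts at $V_0=\operatorname{Span}\{e_1,\dots,e_k\}$ and repeatedly applies the Householder transformation that makes $\Psi$ largest. They asked whether this leads to the absolute maximum $\Psi^*$.

Tally [2] answered in the negative, with a criterion built from Urysohn's lemma. He also showed that the least number of Householder transformations carrying $V$ to $W$ is
$$\delta(V,W)=\dim(V+W)-k.$$
His example does not decide the question for statistical criteria, such as the divergence and the Bhattacharyya distance considered in [3] and [4]. For two normal populations with equal means, the optimal subspace for such criteria is given by generalized eigenvectors [5]. For unequal means and covariances, Chen and Kortje [6] give two approximate methods and point out the danger of local optima. A Householder step is not local, however, since it can exchange any one direction for any other.

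We show that the procedure fails for these criteria with only two normal populations, even when it may use many transformations at once. We also bound the size of the failure from above and below.

By the *$r$-procedure* we mean that $V_{i+1}$ maximizes $\Psi$ over $\{W:\delta(V_i,W)\le r\}$, with ties broken arbitrarily. The original procedure is the case $r=1$. If $r\ge\min(k,n-k)$, the first step searches all subspaces. The *loss* of a run is $1-\lim_i\Psi(V_i)/\Psi^*$.

Let $N(\mu_0,\Sigma_0)$ and $N(\mu_1,\Sigma_1)$ be distinct nonsingular populations. Put $\mu=\mu_1-\mu_0$ and $\Sigma_t=(1-t)\Sigma_0+t\Sigma_1$. The *eigenvalues* $\theta_j$ of a subspace $V$ are those of the form $\Sigma_1$ relative to $\Sigma_0$, both restricted to $V$. For $0\le t\le1$ let
$$\Psi_t(V)=\sum_j f_t(\theta_j)+\max_{0\ne v\in V}\frac{(\mu^Tv)^2}{v^T\Sigma_tv},\qquad f_t(x)=\int_1^x\frac{(y-1)\,dy}{y(1-t+ty)}.$$
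A *criterion of order $p$* is a sum $\Psi=\sum_{l=1}^p\alpha_l\Psi_{t_l}$ with all $\alpha_l>0$. Up to constant factors, the following measures for the projected populations are of this form:

- the two Kullback–Leibler divergences, $\Psi_0$ and $\Psi_1$;
- the symmetric divergence, $\Psi_0+\Psi_1$;
- the Bhattacharyya distance, $\Psi_{1/2}$, and the other Rényi divergences of order between $0$ and $1$.

**Theorem.** Let $1\le r<\min(k,n-k)$, and let $\Psi$ be a criterion of order $p$. There are an absolute constant $C$ and a constant $C_p$, depending only on $p$, for which the following hold.

a) There is a nonempty open set of pairs of normal populations for which every run of the $r$-procedure from $V_0$ has loss at least $e^{-C\sqrt r}/k$.

b) For every pair of normal populations and every starting subspace, the loss is at most
$$\min\left\{\frac{3p+2}{k+3p+2},\ \frac{C_p\,e^{-\sqrt r/3}}{k}\right\}.$$

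c) Suppose instead that the $r$-procedure minimizes the Bayes error, with fixed positive priors. For every $R$ there is a nonempty open set of pairs of normal populations for which the error along every run from $V_0$ stays above $R$ times the minimum over $k$-dimensional subspaces.

Thus, for each criterion of order $p$, the worst loss over pairs of normal populations is $k^{-1}e^{-\Theta(\sqrt r)}$, up to a factor depending on $p$. It vanishes only when a single step searches all subspaces. We do not determine the best constant in the exponent. The proofs of a) and c) apply to every sequence from $V_0$ that never worsens the criterion and satisfies $\delta(V_i,V_{i+1})\le r$.

Part b) uses a singular value inequality of Beckermann and Townsend [7]. The geometric spacing of nodes in both a) and b) is borrowed from Newman's approximation of $|x|$ [8]. The min-max principle and the perturbation inequalities of Weyl and Lidskii can be found in [9].

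## Preliminaries:

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $P_V$ for the orthogonal projection onto $V$. Linear changes of variables preserve $\delta$, so in proving b) we may take $\Sigma_0=I$. Interchanging the populations replaces $\theta_j$ by $1/\theta_j$ and $t$ by $1-t$, since $f_t(1/x)=f_{1-t}(x)$.

**Definition 1.** Two subspaces are *independent* if they are orthogonal for both $\Sigma_0$ and $\Sigma_1$.

The criterion is additive over independent subspaces, and every subspace is a sum of independent eigenlines.

**Definition 2.** Put $f=\sum\alpha_lf_{t_l}$ and $\Gamma(V)=\sum_jf(\theta_j)$. We call $\Psi-\Gamma$ the *mean part*. Let $M(V)\subset V$ be spanned by one maximizing vector for each of its $p$ terms.

Any subspace containing $M(V)$ has mean part at least that of $V$.

**Definition 3.** For $x>1$, let $n_V(x)$ be the number of eigenvalues of $V$ greater than $x$. For $0<x<1$, let it be the number less than $x$.

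The function $f$ decreases from $\infty$ to $0$ on $(0,1]$ and increases to $\infty$ on $[1,\infty)$. Together with the min-max principle, this gives
$$\Gamma(V)=\int_0^\infty|f'|\,n_V\,dx,\qquad 0\le n_Y-n_V\le\dim Y-\dim V\quad(V\subset Y).\tag{1}$$
The inequalities also hold when eigenvalues equal to $x$ are counted.

We shall use the *extension property* of real quadratic forms. A subspace on which a form is positive definite lies in such a subspace of the largest possible dimension. The same is true with "nonnegative" in place of "positive definite".

**Definition 4.** A $k$-dimensional subspace $V$ is *$r$-stable* if $\Psi(W)\le\Psi(V)$ whenever $\delta(V,W)\le r$. Let $\tau(V)$ be the least value of $\Psi(V)-\Psi(V')$ over the hyperplanes $V'$ of $V$.

**Proposition 1.** Every limit point of a run of the $r$-procedure is $r$-stable.

*Proof:* Let $V$ be a limit point and let $\delta(V,W)\le r$. By Tally's formula, $W=QV$ for a product $Q$ of at most $r$ Householder transformations. Then
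$$\Psi(QV_i)\le\Psi(V_{i+1})\le\Psi(V)$$
for all $i$. Pass to a subsequence converging to $V$. ∎

**Proposition 2.** Let $V$ be $1$-stable, and put $\tau=\tau(V)$ and $\epsilon=\Psi(V)/k$.

i) We have $\tau\le\epsilon$, and $\Psi(V+\mathbb Rx)\le\Psi(V)+\epsilon$ for every vector $x$.

ii) At most $2p$ eigenvalues of $V$ satisfy $f(\theta)<\tau$.

iii) If $\tau=0$, then $\Psi(V)=\Psi(\mathbb R^n)$.

iv) There is a subspace $Z(V)$ of dimension $n-k-1$, independent of $V$, on which $\mu$ vanishes. All its eigenvalues satisfy $f(\theta)\le\tau$.

*Proof:* i) Deleting the least valuable eigenline of a $j$-dimensional subspace loses at most the fraction $1/j$ of its value. Apply this to $V$, and to $V+\mathbb Rx$ for $x\notin V$. The hyperplanes of the latter have value at most $\Psi(V)$.

ii) Otherwise $p+1$ such eigenvalues are all $\ge1$ or all $\le1$. Let $X$ be the span of their eigenvectors, and $X'$ the span of the remaining eigenvectors. Then $X'+M(V)\subset X'+X''$ for some hyperplane $X''$ of $X$. By (1),
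$$\Psi(V)-\Psi(X'+X'')=\Gamma(X)-\Gamma(X'')<\tau,$$
a contradiction.

iii) Let $V'$ be a hyperplane of $V$ with $\Psi(V')=\Psi(V)$. By stability, no vector added to $V'$ increases $\Psi$. Hence $V'$ has the same mean part as $\mathbb R^n$. Also $n_{V'}=n_{\mathbb R^n}$, for otherwise the extension property gives a vector whose addition increases $n_{V'}$ on an interval.

iv) With respect to $V\oplus V^\perp$, write
$$\Sigma_1=\begin{pmatrix}S&B^T\\B&D\end{pmatrix},\qquad \mu=\binom mw,\qquad S_t=(1-t)I+tS.$$
We claim that $[B\ \ w]$ has rank at most one.

If $\tau=0$, the proof of iii) shows that $\|S-I\|_F=\|\Sigma_1-I\|_F$, so $B=0$. Equality of the mean parts then gives $w=0$.

Now let $\tau>0$. Denote by $G=G^T$ and $g$ the gradients, with respect to $S$ and $m$, of
$$\operatorname{tr}f(S)+\sum_l\alpha_l\,m^TS_{t_l}^{-1}m.$$
Replace $V$ by the graph of $sX$, where $X:V\to V^\perp$ is linear. The derivative of $\Psi$ at $s=0$ is $\operatorname{tr}X^T(2BG+wg^T)$. Stability makes this zero for every $X$ of rank one, so $2BG+wg^T=0$. If the claim fails, the matrix $\binom{2G}{g^T}$ has rank less than $k$. There is then a unit vector $y\in V$ with $Gy=0$ and $g^Ty=0$.

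Add $syy^T$ to both covariance matrices on $V$. After the first is normalized back to $I$, the pair $(S,m)$ has initial velocity
$$\dot S=yy^T-\tfrac12(yy^TS+Syy^T),\qquad \dot m=-\tfrac12yy^Tm.$$
By the choice of $y$, the derivative of the criterion is zero. Computed directly, the same derivative is
$$-y^T(S-I)f'(S)y-\sum_l\alpha_l\,(y^TS_{t_l}^{-1}m)^2.$$
Since $(x-1)f'(x)>0$ for $x\ne1$, we obtain $Sy=y$ and $y^Tm=0$. The eigenline $\mathbb Ry$ can then be deleted at no cost, contrary to $\tau>0$. This proves the claim.

Choose $Z(V)$ in the left kernel of $[B\ \ w]$. Let $z$ be an eigenvector of $Z(V)$ with eigenvalue $\theta$, and let $V'$ attain $\tau$. Then
$$\Psi(V)\ge\Psi(V'+\mathbb Rz)=\Psi(V)-\tau+f(\theta).\qquad∎$$

## Bounds on the loss

**Proposition 3.** If $V$ is $1$-stable, then $\Psi^*-\Psi(V)\le(3p+2)\Psi(V)/k$.

*Proof:* Keep the preceding notation. Let $Z=Z(V)$, and let $u$ be a unit vector orthogonal to $V+Z$. The columns of $[B\ \ w]$ are multiples of $u$. Put $N=D-BS^{-1}B^T$ and $N_t=(1-t)I+tN$. The Schur complement of $S_t$ in $\Sigma_t$ is
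$$N_t+t(1-t)BS^{-1}S_t^{-1}B^T=N_t+t(1-t)\gamma_tuu^T,\qquad\gamma_t\ge0.$$
Also $w-tBS_t^{-1}m=\beta_tu$ for some $\beta_t$.

For $X\subset V^\perp$, let $N_X$ be the compression of $N$ to $X$, and put $h_t(X)=\max_{0\ne x\in X}(u^Tx)^2/x^TN_tx$. For $0<t<1$ we have $t(1-t)f_t(x)=\log(1-t+tx)-t\log x$. Block elimination therefore gives
$$\Psi(V+X)-\Psi(V)=\operatorname{tr}f(N_X)+\sum_l\alpha_l\,\phi_{t_l}(h_{t_l}(X)),$$
where
$$\phi_t(h)=\frac{\log(1+t(1-t)\gamma_th)}{t(1-t)}+\frac{\beta_t^2h}{1+t(1-t)\gamma_th}\ge0.$$
The cases $t=0,1$ follow by continuity.

When $X$ is a line, the left side is at most $\epsilon$. Each $h_{t_l}(V^\perp)$ is attained on a line, so each of the $p$ terms in the sum for $X=V^\perp$ is at most $\epsilon$. Likewise $f\le\epsilon$ at every eigenvalue of $N$. Since $N_Z=D_Z$, interlacing as in (1) gives $\operatorname{tr}f(N)\le\Gamma(Z)+2\epsilon$. Thus
$$\Psi(\mathbb R^n)\le\Psi(V)+\Gamma(Z)+(p+2)\epsilon.$$

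Define $\Gamma_\tau$ like $\Gamma$, with $\min(f,\tau)$ in place of $f$. Both $\Gamma_\tau$ and $\Psi-\Gamma_\tau$ are monotone under inclusion. By Proposition 2,
$$\Gamma_\tau(\mathbb R^n)\ge\Gamma_\tau(V+Z)\ge(k-2p)\tau+\Gamma(Z).$$
For any $k$-dimensional $W$ it follows that
$$\Psi(W)\le k\tau+\Psi(\mathbb R^n)-\Gamma_\tau(\mathbb R^n)\le\Psi(V)+2p\tau+(p+2)\epsilon.$$
Finally, $\tau\le\epsilon$. ∎

For large $r$ we shall move an optimal subspace to within $r$ transformations of $V$ at small cost. In the next two propositions $V$ is $1$-stable, $\tau=\tau(V)>0$, and $W$ is an absolute maximizer.

**Definition 5.** Let $a<1<b$ satisfy $f(a)=f(b)=\tau$. For an integer $\ell\ge3$ put
$$\Delta=2^{3-\ell},\qquad b'=b+\Delta(b-1),\qquad 1/a'=1/a+\Delta(1/a-1).$$
Let $W_2^-,W_1^-,W_0,W_1^+,W_2^+$ be the spans of the eigenvectors of $W$ with eigenvalues in
$$(0,a'),\quad[a',a],\quad(a,b),\quad[b,b'],\quad(b',\infty),$$
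respectively.

The function $f'(x)/(x-1)$ is positive and decreasing. Hence $1-a\le b-1$, and $f'(x)\le2\tau(x-1)/(b-1)^2$ for $x\ge b$. Integrating, we find
$$f(x)-f(y)\le\tau\,\frac{(x-1)^2-(y-1)^2}{(b-1)^2}\qquad(x\ge y\ge b).\tag{2}$$
In particular, $f(b')-f(b)\le3\Delta\tau$.

**Proposition 4.** For every subspace $F$ there is a linear map $T$ of $\mathbb R^n$, injective on $W_2^+$, with these properties.

i) $T$ fixes every vector of $F$, and the range of $T-I$ is independent of $F$.

ii) $\dim(V+TW_2^+)\le k+2\ell^2+2\dim F+5$.

iii) The eigenvalues of $TW_2^+$ exceed $b$, and
$$\int_b^\infty f'\,\big(n_{W_2^+}-n_{TW_2^+}\big)_+\,dx\le3\Delta\tau.$$

*Proof:* Put $A=(\Sigma_1-I)/(b-1)$ and $Z=Z(V)$. The compression $A_Z$ has norm at most $1$. Let the columns of $U$ be an orthonormal eigenbasis of $W_2^+$. Then $\Theta=U^TAU$ is diagonal, with entries greater than $1+\Delta$.

Let $u$ and $u'$ be unit normals to the hyperplanes $V+Z$ and $W+Z(W)$. We have $AZ\subset Z+\mathbb Ru$, and the columns of $AU-U\Theta$ are multiples of $u'$. So for $X=P_ZU$ the matrix
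$$A_ZX-X\Theta=P_Z(AU-U\Theta)-P_ZA(I-P_Z)U$$
has rank at most two.

We apply [7, Theorem 2.1]. For symmetric matrices $A_Z,\Theta$ satisfying this rank condition, and any rational function $\rho$ of degree at most $\ell$, it bounds the singular values of $X$ by
$$s_{j+2\ell}(X)\le s_j(X)\,\frac{\max_{\operatorname{spec}A_Z}|\rho|}{\min_{\operatorname{spec}\Theta}|\rho|}.$$
Take
$$\rho(x)=\prod_{i=-1}^{\ell-2}\frac{y+2^{-i}}{y-2^{-i}},\qquad y=x-1-\Delta/2.$$
On $[1+\Delta,\infty)$ we have $|\rho|\ge1$. On $[-1,1]$ every factor has modulus at most $1$, and a factor with $2^{-i}\le|y|\le2^{1-i}$ has modulus at most $1/3$. Since $\|X\|\le1$, the singular values after the first $2\ell^2$ have sum at most $3\ell\,3^{-\ell}\le\Delta/3$.

Let $Z'$ consist of the vectors of $Z$ orthogonal to the first $2\ell^2$ left singular vectors of $X$ (all of them, if there are fewer), to $F+AF$, and to $Au,A^2u,u',Au'$. Put $T=I-P_{Z'}$. Properties i) and ii) are immediate.

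Put $E=P_{Z'}U$, so that $\|E\|_1\le\Delta/3$. For $i=1,2$, orthogonality to $Au,A^2u$ gives $A^i=A_Z^i$ on $Z'$. Orthogonality to $u',Au'$ gives $P_{Z'}A^iU=E\Theta^i$. Hence $\|AP_{Z'}\|\le1$, and $\|E\Theta^i\|\le1$ for $i=0,1,2$. Moreover,
$$(TU)^TTU\preceq I,\qquad (TU)^TA\,TU=\Theta-R,$$
where
$$R=E^TE\Theta+\Theta E^TE-E^TAE.$$
Each of the three terms of $R$, and of $\Theta R$, has trace norm at most $\|E\|_1$. For the positive semidefinite term $\Theta E^TE\Theta$, this holds because its trace is $\operatorname{tr}(E\Theta^2E^T)$. Thus $\|R\|_1\le\Delta$ and $\|\Theta R\|_1\le\Delta$, and so
$$\Theta-R\succ I,\qquad\|\Theta^2-(\Theta-R)^2\|_1\le3\Delta.$$

It follows that $TU$ is injective, and that the ordered eigenvalues $\lambda_j'$ of $A$ compressed to $TW_2^+$ are at least those of $\Theta-R$. In particular, they exceed $1$. If $\lambda_j$ are the ordered eigenvalues of $\Theta$, Lidskii's inequality gives $\sum_j(\lambda_j^2-\lambda_j'^2)_+\le3\Delta$. Now (2) yields iii). ∎

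**Proposition 5.** There is a constant $c_p$, depending only on $p$, such that if $V$ is $r$-stable and $r\ge4\ell^2+c_p$, then
$$\Psi^*-\Psi(V)\le6(r+2)\Delta\tau.$$

*Proof:* Let $\nu(X)$ be the number of eigenvalues of $X$ outside $(a,b)$. By Proposition 2, $\nu(V)\ge k-2p$.

We first show that $\dim W_0\le2p+2$. If $\tau(W)\ge\tau$, this follows from Proposition 2 ii). Otherwise all eigenvalues of $Z(W)$ lie in $(a,b)$, and
$$\nu(W)=\nu(W+Z(W))\ge\nu(\mathbb R^n)-2\ge k-2p-2.$$

Let $M_i^\pm$ be the projection of $M(W)$ onto $W_i^\pm$. Let $F$ be the sum of $W_0$ and these four subspaces. Then $M(W)\subset F$ and $\dim F\le6p+2$. Proposition 4 gives a map $T^+$. With the populations interchanged, it gives a map $T^-$. Put
$$G^\pm=M_1^\pm+T^\pm W_2^\pm.$$
The two summands are independent, by Proposition 4 i). So the eigenvalues of $G^+$ are at least $b$, and those of $G^-$ are at most $a$.

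Both $G^+$ and $G^-$ lie in the space $J$ of all vectors independent of $W_0$, which has codimension at most $4p+4$. Also $F\subset W_0+G^++G^-$, and
$$\dim G^++\dim G^-\le k':=k-\dim W_0.$$

We have $\nu(J)\ge k'$ and $\nu(V\cap J)\ge k-O(p)$. Apply the extension property to the forms $\Sigma_1-b\Sigma_0$ and $a\Sigma_0-\Sigma_1$. It shows that adding $O(p)$ vectors of $J$ to $V\cap J$ raises $\nu$ to at least $k'$. Let $Y\subset J$ be the span of these vectors, $V\cap J$, $G^+$ and $G^-$.

By the same property, $G^\pm$ extend to subspaces $H^\pm\subset Y$ of total dimension $k'$, with eigenvalues at least $b$ and at most $a$, respectively. Set
$$W'=W_0\oplus H^+\oplus H^-.$$
Then $\dim W'=k$. By Proposition 4 ii), $\delta(V,W')\le4\ell^2+O(p)$, which is at most $r$ for a suitable $c_p$. Hence $\Psi(W')\le\Psi(V)$.

Since $M(W)\subset W'$, the mean part of $W'$ is at least that of $W$. Further, $H^+\oplus H^-$ is independent of $W_0$, and by the min-max principle it has no eigenvalue in $(a,b)$. Therefore, for both $X=W$ and $X=W'$,
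$$\Gamma(X)=\Gamma(W_0)+k'\tau+\int_{x\notin[a,b]}|f'|\,n_X\,dx.$$
For $x\ge b$, (1) gives
$$n_W(x)\le n_{V+Z(V)}(x)+1=n_V(x)+1\le n_{W'}(x)+r+1.$$
So the interval $[b,b']$ contributes at most $3(r+1)\Delta\tau$ to $\Gamma(W)-\Gamma(W')$. On $(b',\infty)$ we have $n_W=n_{W_2^+}$ and $n_{W'}\ge n_{T^+W_2^+}$, so this interval contributes at most $3\Delta\tau$. Interchanging the populations gives the same bounds below $a$. ∎

*Proof of part b):* By Proposition 1, the limiting value of a run is $\Psi(V)$ for an $r$-stable $V$. Proposition 3 gives the first bound. It also gives the second when $r<36+c_p$. If $\tau(V)=0$ there is no loss. In the remaining case, apply Proposition 5 with $\ell=\lfloor\frac12\sqrt{r-c_p}\rfloor$, and use $\tau\le\Psi(V)/k$ and $\frac12\log2>\frac13$. ∎

## Construction of the populations

For nearly equal populations, every criterion of order $p$ is close to a multiple of the following function.

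**Definition 6.** For a symmetric matrix $A$ and a vector $\mu$, let
$$\Phi_{A,\mu}(V)=\|P_VAP_V\|_F^2+2|P_V\mu|^2.$$

Put $q=r+1$. We first construct such a function on the $q$-dimensional subspaces of $\mathbb R^{2q}$. It will have two peaks of nearly equal height that are $q$ transformations apart.

Let $h=e^{-\sqrt q}$. Since $h<1/4$ and $q<1/h$, absolute constants and powers of $q$ can be absorbed into $h^{-O(1)}$. We use three parameters
$$\gamma=h^{C_1},\qquad\sigma=h^{C_2},\qquad\Lambda=h^{-C_3},$$
where $C_1<C_2<C_3$ are large absolute constants, chosen in that order.

**Definition 7.** Put $x_j=\frac1{10}e^{-j/\sqrt q}$ for $1\le j<q$, and let
$$A=\operatorname{diag}(\lambda_1,\dots,\lambda_{2q})=\operatorname{diag}(3+x_1,\dots,3+x_{q-1},\ 3,\ 1,\ 3-x_1,\dots,3-x_{q-1}).$$
Let
$$J_1=\operatorname{Span}\{e_1,\dots,e_q\},\qquad J_2=\operatorname{Span}\{e_1,\dots,e_{q-1},e_{q+1}\}.$$
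Let $\mathcal N_i$ be the set of $q$-dimensional subspaces $V$ with $\|P_V-P_{J_i}\|\le10^{-4}$.

Any two of the $\lambda_i$ differ by at least $h^{O(1)}$, with an exponent independent of $C_1$.

**Proposition 6.** There is a vector
$$\mu=\sqrt s\,\big(2e_{q+1}+\gamma(1,\dots,1)^T\big),\qquad s=1+O(\gamma\sqrt q),$$
such that $\Phi=\Phi_{A,\mu}$ and its maximum $\Phi^*$ over $q$-dimensional subspaces have these properties.

i) Every subspace of dimension at most $q$ with $\Phi\ge\Phi^*-2\sigma$ belongs to $\mathcal N_1\cup\mathcal N_2$.

ii) $\max_{\mathcal N_2}\Phi=\Phi^*$ and $\max_{\mathcal N_1}\Phi=\Phi^*-\sigma$.

*Proof:* Let $\Phi^0=\Phi_{A,2e_{q+1}}$ and $P=P_V$. Then
$$\Phi^0(V)=\operatorname{tr}\big(P(A^2+8e_{q+1}e_{q+1}^T)\big)-\tfrac12\|AP-PA\|_F^2.$$
For $\dim V\le q$, the trace is at most $m_0=9+\sum_j(3+x_j)^2$. We have $\Phi^0(J_1)=\Phi^0(J_2)=m_0$. Every other coordinate subspace of dimension at most $q$ has value at most $m_0-h^{O(1)}$.

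Suppose that $\Phi^0(V)\ge m_0-\eta$. Then $\|AP-PA\|_F^2\le2\eta$, so the off-diagonal entries of $P$ have modulus at most $h^{-O(1)}\sqrt\eta$. Since $P^2=P$, it follows that $P$ is within $h^{-O(1)}\sqrt\eta$ of a coordinate projection. If $\eta=O(\gamma\sqrt q)$ and $C_1$ is large, this forces $V\in\mathcal N_1\cup\mathcal N_2$. For $s=1+O(\gamma\sqrt q)$ we have $|\Phi-\Phi^0|=O(\gamma\sqrt q)$. As $\sigma\le\gamma$, this proves i).

The quantity $|P_V\mu|^2/s$ is at most $1$ on $\mathcal N_1$ and at least $3$ on $\mathcal N_2$. Hence $\max_{\mathcal N_2}\Phi-\max_{\mathcal N_1}\Phi$ is a continuous function of $s$ that increases at rate at least $4$. At $s=1$ it is $O(\gamma\sqrt q)$. It therefore equals $\sigma$ at some $s=1+O(\gamma\sqrt q)$, which gives ii). ∎

**Proposition 7.** If $V\in\mathcal N_1$ and $W\in\mathcal N_2$ both have $\Phi\ge\Phi^*-2\sigma$, then $\delta(V,W)=q$.

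*Proof:* The implied exponents in this proof may depend on $C_1$, but not on $C_2$.

*Step 1. Approximation by eigenvectors.* Let $A_V$ and $\mu_V$ be the compressions of $A$ and $\mu$ to $V$, and put
$$c=\mu_V^TA_V^{-1}\mu_V,\qquad K=\begin{pmatrix}A&\mu\\\mu^T&c\end{pmatrix}.$$
Define $c'$ and $K'$ from $W$ in the same way. Since $I\preceq A\preceq3.1\,I$, Definition 7 gives $|c|\le0.01$ and $|c'-4|\le0.01$.

By Weyl's inequality, the eigenvalues of $K$ are within $O(\gamma\sqrt q)$ of the numbers $3\pm x_j$, the number $3$, and the two eigenvalues of $\left(\begin{smallmatrix}1&2\\2&c\end{smallmatrix}\right)$. The last two are near $(1\pm\sqrt{17})/2$. For $K'$ they are near $5$ and $0$.

Thus the $q$ largest eigenvalues $z_j$ of $K$ are near $3+x_1,\dots,3+x_{q-1},3$. The $q$ largest eigenvalues $z_j'$ of $K'$ are near $5,3+x_1,\dots,3+x_{q-1}$. For each matrix these eigenvalues are at least $h^{O(1)}$ apart, and their squares exceed the remaining squared eigenvalues by at least $h^{O(1)}$. Let $u_j$ and $u_j'$ be corresponding unit eigenvectors.

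For any subspace $X$, the compression of $K$ to $X\oplus\mathbb R$ has squared Frobenius norm $\Phi(X)+c^2$. Some such space with $\dim X=q$ contains $u_1,\dots,u_q$. Hence $\sum_{j\le q} z_j^2\le\Phi^*+c^2$.

For $X=V$ the compression has rank $q$, by the choice of $c$. If $\Pi$ is the projection onto its range, then
$$\operatorname{tr}(\Pi K^2)\ge\|\Pi K\Pi\|_F^2=\Phi(V)+c^2\ge\sum_{j\le q}z_j^2-2\sigma.$$
Expanding the trace in the eigenbasis of $K$ and using the gap, we obtain
$$\sum_{j\le q}|(I-\Pi)u_j|^2\le h^{-O(1)}\sigma.$$
So each $u_j$ is within $h^{-O(1)}\sqrt\sigma$ of $V\oplus\mathbb R$. Likewise each $u'_j$ is within that distance of $W\oplus\mathbb R$.

*Step 2. Separation.* Write one of the $u_j$ as $(v,\xi)$, with eigenvalue $z$. Then
$$(z-A)v=\xi\mu,\qquad\mu^Tv=(z-c)\xi.$$
All but at most one of the $\lambda_i$ are at distance at least $h^{O(1)}$ from $z$. For those indices the first equation gives $|v_i|\le h^{-O(1)}|\xi|$. Every coordinate of $\mu$ is at least $\gamma/2$, so the second equation gives the same bound for the remaining index. Hence $|\xi|\ge h^{O(1)}$. The first equation now yields $|z-\lambda_i|\ge\gamma|\xi|/2$ for every $i$.

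The same conclusions hold for $K'$. If $\xi_i,\xi_j'$ are the last coordinates of $u_i,u_j'$, we also have
$$(z_i-z_j')\,u_i^Tu_j'=(c-c')\,\xi_i\xi_j'.$$
Consequently the $4q$ numbers $\lambda_i,z_j,z_j'$ are pairwise at least $h^{O(1)}$ apart.

*Step 3. A product estimate.* Put
$$\chi(x)=\prod_{i=1}^{2q}(x-\lambda_i),\qquad\omega(x)=\prod_{j=1}^q(x-z_j)(x-z_j').$$
We claim that
$$\left|\frac{\omega(\zeta)}{\chi'(\zeta)}\right|\le h^{-O(1)}\ \text{ if }\chi(\zeta)=0,\qquad\left|\frac{\chi(\zeta)}{\omega'(\zeta)}\right|\le h^{-O(1)}\ \text{ if }\omega(\zeta)=0.\tag{3}$$

To each $j<q$ assign the roots $3\pm x_j$ of $\chi$ and the two roots of $\omega$ near $3+x_j$. Let $j_0$ minimize $\big|\log(|\zeta-3|/x_j)\big|$, taking $j_0=q-1$ if $\zeta=3$. Set aside the four roots assigned to $j_0$ and the four unassigned roots. These eight roots include $\zeta$. By Step 2, the other seven contribute a factor of at most $h^{-O(1)}$.

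For $j\ne j_0$ we have
$$\big|\log(|\zeta-3|/x_j)\big|\ge\frac{|j-j_0|}{2\sqrt q}.$$
In particular, $|\zeta-3-x_j|\ge x_j(1-e^{-1/(2\sqrt q)})$. If $C_1$ is large, replacing the remaining roots of $\omega$ by the corresponding numbers $3+x_j$ therefore changes the quotient by a factor of at most $2$. What is left is
$$\prod_{j\ne j_0}\left|\frac{\zeta-3-x_j}{\zeta-3+x_j}\right|^{\pm1}\le\prod_{i\ge1}\coth^2\frac{i}{4\sqrt q}\le\exp\Big(8\sqrt q\int_0^\infty\log\coth x\,dx\Big).$$
The integral is finite, so (3) holds.

*Step 4. Interpolation.* Suppose that a unit vector $y$ is orthogonal to $V+W$. Put
$$\rho(x)=y^T(x-A)^{-1}\mu.$$
Then $(y,0)^Tu_j=\xi_j\rho(z_j)$, and similarly for $u_j'$. Steps 1 and 2 show that $|\rho|\le h^{-O(1)}\sqrt\sigma$ at all $2q$ roots of $\omega$.

The polynomial $\rho\chi$ has degree less than $2q$. Lagrange interpolation, evaluated at $\lambda_i$, gives
$$y_i\,(e_i^T\mu)=\frac{\omega(\lambda_i)}{\chi'(\lambda_i)}\sum_{\omega(z)=0}\frac{\chi(z)}{\omega'(z)}\,\frac{\rho(z)}{\lambda_i-z}.$$
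By (3) and Step 2, $1=|y|\le h^{-O(1)}\sqrt\sigma$. This is false when $C_2$ is large. Hence $V+W=\mathbb R^{2q}$. ∎

*Proof of part a):* Write
$$\mathbb R^n=\mathbb R^{2q}\oplus E_0\oplus E_1,\qquad\dim E_0=n-k-q,\quad\dim E_1=k-q.$$
Put $A'=A\oplus0\oplus\Lambda I$, extend $\mu$ by zeros, and let $\Phi'=\Phi_{A',\mu}$. Set
$$\kappa=(k-q)\Lambda^2,\qquad L=\|A\|_F^2+2|\mu|^2=O(q).$$
Choose $C_3$ so that $2L^2/\Lambda^2\le\sigma/4$. For a $k$-dimensional $X$, let $X^\circ=X\cap E_1^\perp$, and let $\pi X$ be the orthogonal projection of $X^\circ$ into $\mathbb R^{2q}$. We claim that
$$\Phi'(X)\ge\kappa\quad\Longrightarrow\quad\dim X^\circ=q\ \text{ and }\ \Phi'(X)\le\kappa+\Phi(\pi X)+\sigma/4.\tag{4}$$

Indeed, $\Phi'(X)\le\Lambda^2\operatorname{tr}(P_XP_{E_1})+L$, so
$$\eta:=k-q-\operatorname{tr}(P_XP_{E_1})\le L/\Lambda^2<1.$$
Thus $X$ projects onto $E_1$, and $\dim X^\circ=q$. Write $P_X=P_1+P_2$ with $P_1=P_{X^\circ}$. Then $\|(I-P_{E_1})P_2\|_F^2=\eta$, and
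$$\Phi'(X)=\Phi'(X^\circ)+\|P_2A'P_2\|_F^2+2\|P_1A'P_2\|_F^2+2|P_2\mu|^2\le\Phi'(X^\circ)+\kappa+2L\eta.$$
The restrictions of $A'$ and $\mu$ to $X^\circ$ are pulled back from $\pi X$ by a contraction, so $\Phi'(X^\circ)\le\Phi(\pi X)$. This proves (4).

If $\delta(X,Y)\le r$, then $\dim(X^\circ\cap Y^\circ)\ge q-r$. When $X^\circ,Y^\circ,\pi X,\pi Y$ all have dimension $q$, it follows that
$$\delta(\pi X,\pi Y)\le\dim(X^\circ+Y^\circ)-q\le r.\tag{5}$$

Now take the populations $N(0,I)$ and $N(\varepsilon\mu,I+\varepsilon A')$. Since $f_t(1+x)=x^2/2+O(x^3)$, the function
$$\tilde\Psi=\frac{2\Psi}{\varepsilon^2\sum_l\alpha_l}$$
tends uniformly to $\Phi'$ as $\varepsilon\to0$. Fix $\varepsilon$ so that $|\tilde\Psi-\Phi'|<\sigma/8$ on all $k$-dimensional subspaces. By compactness, this inequality persists on an open set of pairs of populations.

Let $X_0=V\oplus E_1$, where $V$ maximizes $\Phi$ on $\mathcal N_1$. After an orthogonal change of coordinates, $X_0$ is the prescribed starting subspace $V_0$. Consider any sequence $X_i$ along which $\Psi$ does not decrease and $\delta(X_i,X_{i+1})\le r$. Then
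$$\Phi'(X_i)>\kappa+\Phi^*-5\sigma/4,$$
and (4) gives $\Phi(\pi X_i)>\Phi^*-2\sigma$. By Proposition 6, $\pi X_i\in\mathcal N_1\cup\mathcal N_2$. Since $r<q$, Proposition 7 and (5) show inductively that $\pi X_i\in\mathcal N_1$ for every $i$. Hence
$$\tilde\Psi(X_i)\le\kappa+\Phi^*-5\sigma/8,\qquad\max\tilde\Psi\ge\kappa+\Phi^*-\sigma/8.$$
The loss is therefore at least
$$\frac{\sigma}{2(\kappa+\Phi^*)}\ge\frac{\sigma}{2k\Lambda^2}\ge\frac{e^{-C\sqrt r}}k.\qquad∎$$

*Proof of part c):* Let $d=\min(k,n-k)$, and fix $\beta$ with $1<\beta<d/(d-1)$. For small $\varepsilon>0$ take zero means and
$$\Sigma_0=I,\qquad\Sigma_1=\varepsilon^{2/k}I_k\oplus\varepsilon^{-2\beta/d}I_d\oplus I_{n-k-d}.$$
Let $\mathcal E(V)$ be the Bayes error of the features $V$. In standardized eigencoordinates of $V$, integrate the smaller of the two weighted densities over the box $|x_j|\le\min(1,\sqrt{\theta_j})$. This gives
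$$\mathcal E(V)\ge c\min\Big\{\prod_{\theta_j<1}\theta_j^{1/2},\ \prod_{\theta_j>1}\theta_j^{-1/2}\Big\},\tag{6}$$
where $c>0$ depends only on $k$ and the priors. Every $\theta_j$ lies between $\varepsilon^{2/k}$ and $\varepsilon^{-2\beta/d}$.

On $V_0$, decide for population $1$ when every coordinate has modulus at most $\varepsilon^{1/k}\log(1/\varepsilon)$. This test shows that $\mathcal E(V_0)\le\varepsilon^{1+o(1)}$. On the next $d$ coordinates, decide for population $0$ when each has modulus at most $\log(1/\varepsilon)$. Since $d\le k$, this test shows that $\min\mathcal E\le\varepsilon^{\beta+o(1)}$.

Suppose that all eigenvalues of $V_i$ are less than $1$, as is true for $i=0$. Then $V_{i+1}$ has at most $r\le d-1$ eigenvalues that are not less than $1$. If it had any, (6) would give
$$\mathcal E(V_{i+1})\ge c\min\{\varepsilon^{(k-1)/k},\ \varepsilon^{\beta(d-1)/d}\}>\mathcal E(V_0)$$
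for small $\varepsilon$, because both exponents are less than $1$. The error never increases along a run, so all eigenvalues of every $V_i$ are less than $1$. By (6),
$$\mathcal E(V_i)\ge c\,\varepsilon\ge\varepsilon^{1-\beta+o(1)}\min\mathcal E,$$
and the factor on the right tends to infinity as $\varepsilon\to0$.

For all pairs of populations near the chosen pair, $\mathcal E$ changes by a factor of at most $2$, uniformly in $V$. The same argument applies to them, with eigenvalues still computed from the chosen pair. ∎

## REFERENCES

1. Decell, H. P. and Smiley, W. G. III, *Householder Transformations and Optimal Linear Combinations*, Report #38, Department of Mathematics, University of Houston, 1974.
2. Tally, W., *On the Convergence of Optimal Linear Combination Procedures*, Report #63, Department of Mathematics, University of Houston, NASA CR-151250, 1977.
3. Decell, H. P. and Mayekar, S. M., *Feature Combinations and the Divergence Criterion*, University of Houston, NASA CR-151131.
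4. Decell, H. P. and Marani, S. K., *Feature Combinations and the Bhattacharyya Criterion*, University of Houston, NASA CR-151130.
5. Dwivedi, A., Wang, S. and Tajer, A., Discriminant Analysis under $f$-Divergence Measures, *Entropy* 24 (2022), 188.
6. Chen, B. and Kortje, J., *Divergence Maximizing Linear Projection for Supervised Dimension Reduction*, arXiv:2408.05827, 2024.
7. Beckermann, B. and Townsend, A., On the Singular Values of Matrices with Displacement Structure, *SIAM J. Matrix Anal. Appl.* 38 (2017), 1227–1248; arXiv:1609.09494.
8. Newman, D. J., Rational Approximation to $|x|$, *Michigan Math. J.* 11 (1964), 11–14.
9. Bhatia, R., *Matrix Analysis*, Springer, New York, 1997.
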